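\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Eval}{Eval}
\DeclareMathOperator{\disc}{disc}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}

\title{Exact Envy-Free Cake Cutting in Rounds:\\
Fair Coins Cannot Replace Uniform Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mackenzie and Suzuki find exactly envy-free divisions of a cake with the
help of uniform real random numbers, and ask whether fair coins could do
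the same job. If only the number of queries matters, they can: a
deterministic polynomial protocol is now known. We show that they cannot
if we count rounds of simultaneous Robertson--Webb queries, however many
coins and queries are allowed. For $n$ agents with additive, nonatomic
valuations that are positive on every interval, we prove the following.
\begin{itemize}
\item A protocol whose random choices are discrete needs $\Omega(\log n)$
rounds in the worst case to allocate \emph{any cake at all} without envy.
It may discard the rest, ask any finite number of queries per round, and
succeed with only a fixed positive probability.
\item This is tight. A deterministic protocol divides the whole cake
without envy in $O(\log n)$ rounds, using a finite number of queries that
depends on the valuations.
\item With uniform real draws, nine rounds suffice with probability
$1-\delta$, again with a valuation-dependent number of queries. If cake may
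be discarded, nine rounds and $O(n^{24}(1+\log(1/\delta)))$ queries give an
envy-free and proportional allocation with the same probability.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A division of a resource is \emph{envy-free} if no agent would trade her
share for someone else's. To find one, a mediator must question the agents.
She can often put many questions at once, but a question that depends on an
earlier answer has to wait. We ask how many \emph{rounds} of questions are
needed, and how this depends on the mediator's source of randomness.

The resource is the cake $[0,1]$. Valuations are additive and nonatomic,
and all agents are \emph{hungry}, meaning that they value every interval of
positive length. The questions are the evaluation and cut queries of
Robertson and Webb~\cite{RW98}. Answers are exact, envy-freeness is exact,
and a share may be a finite union of intervals.

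The total number of queries is now known to be polynomial. Brams and
Taylor~\cite{BT95} gave a finite protocol, Aziz and Mackenzie~\cite{AM16} a
bounded one, and Ye and Bai~\cite{YB26} a single-exponential one. Mackenzie
and Suzuki~\cite{MS26} then obtained $\widetilde O(n^{30})$ expected
queries, and $O(n^{25}(1+\log(1/\delta)))$ queries for a nearly complete
allocation with failure probability $\delta$. Their protocols cut at
uniformly random points, and they close by asking whether fair coins could
replace these continuous draws. Farhadi and Hajiaghayi~\cite{FH26} lowered
the exponent, still with uniform reals. Aziz~\cite{Aziz26} removed
randomness altogether, using $O(n^6\log n)$ queries. This might suggest
that the continuous draws were only a convenience.

\bigskip
\noindent\textbf{Our Contribution.}
We show that continuous draws give a protocol a power that no supply of
coins provides. Call a protocol \emph{discrete} if each of its random
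choices has countably many outcomes. Deterministic protocols are discrete.
So are protocols that toss finitely many coins before each round, even if
the number of tosses depends on the answers and has no bound. Our main
result is a lower bound for all of them, on the weakest task that
envy-freeness admits.

\begin{maintheorem}[Lower bound for discrete randomness]\label{thm:lower}
Let $R\ge0$ be an integer, $n\ge6\cdot9^R$ and $\delta>0$. For every
discrete protocol that asks finitely many queries per round, there is a
profile of $n$ hungry agents with piecewise-constant densities on which the
protocol returns a nonempty envy-free allocation within $R$ rounds with
probability at most $\delta$.
\end{maintheorem}

Thus any fixed positive success probability requires more than
$\log_9(n/6)$ rounds. The allocation need not be complete or proportional:
giving every agent one crumb is already this hard. Up to a constant factor,
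the same number of rounds suffices for the whole cake, with no randomness.

\begin{maintheorem}[A matching deterministic protocol]\label{thm:det}
A deterministic protocol returns a complete envy-free allocation for every
profile of $n$ hungry agents within $12\lfloor\log_2n\rfloor+1$ rounds. Its
number of queries is finite and depends on the valuations.
\end{maintheorem}

Uniform reals remove the dependence on $n$.

\begin{maintheorem}[Nine rounds with uniform reals]\label{thm:real}
Let $n\ge2$ and $0<\delta<1$. For each task below, a protocol using
independent uniform draws from $(0,1)$ stops within nine rounds on every
profile of $n$ hungry agents. It solves the task with probability at least
$1-\delta$ and otherwise reports failure.
\begin{enumerate}[label=(\alph*)]
\item Find an envy-free and proportional allocation that leaves at most an
$n^{-6}$ fraction of each agent's value unallocated, using
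$O(n^{24}(1+\log(1/\delta)))$ queries.
\item Find a complete envy-free allocation, using a finite number of
queries that depends on the valuations.
\end{enumerate}
\end{maintheorem}

When batches may have any finite size, the round complexity of envy-free
cake cutting is therefore $\Theta(1)$ with uniform reals and
$\Theta(\log n)$ with coins or with no randomness. This holds both for
complete allocations and for nonempty ones. Part (a) shows how far the
nearly complete allocation theorem of~\cite{MS26} can be improved: to exact
proportionality and a constant number of rounds, at polynomial cost. By
Theorem~\ref{thm:lower}, that improvement cannot be obtained with coins at
any cost.

\paragraph{Relation to earlier protocols.}
The lower bound splits every group of identical agents into three. Two
parts deviate from the third in opposite directions, and between them they
object to any new boundary in its bundles. We know of no earlier use of
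this construction.

The deterministic protocol starts from an idea of Robertson and
Webb~\cite{RW97}, also used by Pikhurko~\cite{Pik00}: divide almost equally
for everyone, and separate the agents once they disagree. Such a recursion
may lose only one agent at a time. Our addition is a way to finish a large
group of agreeing agents immediately, so that every recursive group has at
most half the size.

The randomised protocols use the repair method of~\cite{MS26}. From it we
take the representative cells, the random thresholds in the spirit of the
isolation method~\cite{MVV87}, the numerical credits of Halpern and
Shah~\cite{HS19}, the plans with few split cells, and the circular cuts.
Paying from all unselected cells, and proving the selection stable under
one more sample, follow Farhadi and Hajiaghayi~\cite{FH26}. The underlying
sampling principle is that of G\"artner and Welzl~\cite{GW01}. These
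protocols correct their payments one recipient after another. We make the
corrections simultaneous, and in part (b) we make them exhaust the cake.
All the ingredients are proved below in the form we need.

\paragraph{Scope and related guarantees.}
Balkanski, Br\^anzei, Kurokawa and Procaccia~\cite{BBKP14} show that exact
envy-freeness is impossible when each agent sends one simultaneous message.
Br\^anzei and Nisan~\cite{BN19} study rounds of communication for
approximate fairness. Br\^anzei, Paparas and Recker~\cite{BPR20} relate
rounds to queries for connected proportional division, which is possible in
a constant number of rounds. Envy-free and proportional division with free
disposal is studied in~\cite{SHA16,AM16}. Our separation concerns rounds.
It does not improve the quadratic query lower bounds
of~\cite{Pro09,FH26}, and our two protocols for complete allocations have
no query bound in terms of $n$ alone.

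After fixing the model in Section~\ref{sec:model}, we prove the three
theorems in Sections~\ref{sec:lower}, \ref{sec:det} and~\ref{sec:real}.
These sections are independent of one another.

\section{The query and round model}\label{sec:model}

\subsection{Cake, values and allocations}

A \emph{piece} is a finite union of intervals. We identify pieces that
differ in finitely many points. The \emph{boundaries} of a piece are the
endpoints of its maximal intervals. Agent $i$ has a finite nonatomic Borel
measure $v_i$ that is positive on every interval of positive length. Our
protocols spend their first round learning the total values, and our hard
profiles have total value one. We may therefore assume $v_i([0,1])=1$. Then
$F_i(x)=v_i([0,x])$ is an increasing bijection of $[0,1]$, and
\begin{equation}\label{eq:boundary}
 v_i(X)=\sum_{x\text{ a boundary of }X}\pm F_i(x),
\end{equation}
with a plus sign at right ends and a minus sign at left ends.

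An \emph{allocation} gives the agents disjoint pieces $X_i$, their
\emph{bundles}. The unallocated cake is the \emph{residue}. The allocation
is \emph{envy-free} if $v_i(X_i)\ge v_i(X_j)$ for all $i,j$, and
\emph{proportional} if $v_i(X_i)\ge1/n$ for all $i$. It is \emph{complete}
if the residue is empty, and \emph{nonempty} if some bundle has positive
length. Combining envy-free allocations of disjoint pieces among the same
agents preserves envy-freeness.

\subsection{Rounds and randomness}

The query $\Eval_i(a,b)$ returns $v_i([a,b])$. The query $\Cut_i(a,t)$
returns the point $x$ with $v_i([a,x])=t$, if there is one.

\begin{definition}[Rounds and discrete protocols]
In a \emph{round}, a protocol submits a finite batch of queries and then
receives all the answers. At the start and after each round, it may make a
random choice; it then submits another batch, returns an allocation or
reports failure. The protocol is \emph{discrete} if, given the history,
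each random choice has a finite or countable set of outcomes. Computation
is exact and free.
\end{definition}

\subsection{Recorded values and carving}

A slightly different unit is easier to work with. In a \emph{step}, the
protocol names finitely many points and requests finitely many \emph{prefix
cuts} $F_i^{-1}(t)$. All the resulting points become \emph{recorded}: every
agent's value $F_j(x)$ is revealed at each of them.

A step takes two rounds, one to cut and one to evaluate, and at most $n+1$
queries per point. Conversely, a round takes two steps. The first names the
points occurring in its queries. The second answers $\Cut_i(a,t)$ by the
prefix cut with target $F_i(a)+t$.

If a piece has recorded boundaries, all its values are known by
\eqref{eq:boundary}. Cutting off a prescribed value from its left is then a
prefix cut with a known target. Several procedures can run in the same
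steps.

Both upper bounds use the following rounding facts from~\cite{MS26}.

\begin{lemma}[Fractional plans and carving]\label{lem:carve}
Let $U$ be a piece with recorded boundaries, and let $f_1,\dots,f_q\ge0$
sum to one.
\begin{enumerate}[label=(\alph*)]
\item Given a finite partition of $U$ into cells $E$, there are
$x_{Eh}\ge0$ with $\sum_hx_{Eh}=1$ and $\sum_Ex_{Eh}v_i(E)=f_hv_i(U)$ for
all $i,h$, such that at most $nq$ cells are \emph{split}, that is, have
more than one positive fraction.
\item For any $\alpha>0$, one step yields disjoint pieces $A_h\subseteq U$
with $(f_h-\alpha)v_i(U)\le v_i(A_h)\le f_hv_i(U)$ for all $i,h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polytope in (a) contains $x_{Eh}=f_h$. It has one equation per cell and
$nq$ others, so a vertex has at most $nq$ more positive coordinates than
there are cells. For (b), let each agent cut $U$ into parts worth at most
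$\alpha v_i(U)/(nq)$ to her. Apply (a) to the common refinement and discard
the split cells.
\end{proof}

\section{The lower bound for discrete randomness}\label{sec:lower}

Two agents with the same valuation must receive bundles of exactly equal
value. If that valuation is generic at the points they did not cut
themselves, equality confines their common value to a finite list, which
the adversary can write down in advance. The adversary then perturbs by
much less than the gaps in this list. Agents with slightly different
valuations are thereby forced to have exactly the same value for their own
bundles. None of them has any margin, so a small change in another bundle
causes envy.

\subsection{One refinement}

In this section a \emph{valuation} is a piecewise-linear increasing
bijection of $[0,1]$, used as the function $F_i$. In the next lemma, $P$
holds the points recorded so far, $A$ the newly named points and $T$ the
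new cut targets.

\begin{lemma}[Three-way refinement]\label{lem:refine}
Let $(F_u)_{u\in\mathcal U}$ be a finite family of valuations, and let
$P,A,T\subseteq[0,1]$ be finite with $0,1\in P$. There are valuations
$F_{u-}$, $F_{u0}=F_u$ and $F_{u+}$, and a finite set $P'\supseteq P\cup A$,
with the following properties for every $u$.
\begin{enumerate}[label=(\alph*)]
\item For $\sigma\in\{-,0,+\}$, we have $F_{u\sigma}=F_u$ on $P$ and
$F_{u\sigma}^{-1}(T)\subseteq P'$.
\item Suppose that six agents, two with each of $F_{u-},F_{u0},F_{u+}$,
hold disjoint bundles with boundaries in $P'$, and that none of them envies
another. Then the two agents with valuation $F_{u0}$ hold bundles with
boundaries in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The list of values.} Put
\[
 W=P\cup A\cup\bigcup_uF_u^{-1}(T),\qquad
 Y=T\cup\bigcup_uF_u(W),\qquad
 \Sigma=\Bigl\{\sum_{y\in Y}c_yy:\ c_y\in\{-1,0,1\}\Bigr\}.
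\]
Let $K=|W|+2|\mathcal U||T|$. Choose $\varepsilon>0$ so that distinct
elements of the finite set $\Sigma$ differ by more than $K\varepsilon$.

\emph{Room for generic choices.} We define the \emph{side valuations}
$F_{u\pm}$ one point at a time. Call a function $H$ on a finite set
containing $0,1$ \emph{admissible for $u$} if it fixes $0$ and $1$, is
strictly increasing, and satisfies $|H-F_u|<\varepsilon$. Interpolating
$H\circ F_u^{-1}$ linearly extends $H$ to a valuation within $\varepsilon$
of $F_u$ everywhere. Consequently, at a new point there is an open interval
of values that keep $H$ admissible. Likewise, for a new value there is an
open interval of positions that do so. Each choice below can therefore
avoid any countable set. All spans are over $\mathbb Q$.

\emph{The side valuations.} We make three series of choices.
\begin{enumerate}[label=(\roman*)]
\item For each $x\in W\setminus P$ in turn, choose $\gamma_x$ outside the
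span of $Y$ and the earlier $\gamma$'s. Put $\gamma_x=0$ on $P$, and set
$F_{u\pm}(x)=F_u(x)\pm\gamma_x$ on $W$. Take the $\gamma_x$ small enough
that all these functions are admissible.
\item For each side valuation $F_{u\pm}$ and each $t\in T\setminus F_u(P)$
in turn, choose a position $z$ and set $F_{u\pm}(z)=t$. By (i), $t$ is not
yet a value of this function. Choose $z$ so that, for every $u'$, the
number $F_{u'}(z)$ lies outside the span of the values of $F_{u'}$ on $W$
and at all earlier positions. This excludes countably many $z$, including
all earlier points. Call $z$ an \emph{own cut} of $F_{u\pm}$.
\item Let $P'$ consist of $W$ and all the positions from (ii), so that
$|P'|\le K$. Define each side valuation at its remaining points of $P'$ in
turn. Each value is chosen outside the span of $Y$ and that function's
earlier values.
\end{enumerate}
Extend the side valuations by interpolation. Property (a) holds by
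construction.

\emph{Equal bundles have listed values.} Consider six agents as in (b).
Two with the same valuation $H$ value their bundles $X,X'$ equally.
Subtracting the two expressions \eqref{eq:boundary} gives a relation
$\sum_xc_xH(x)=0$ with integer coefficients. Every boundary of $X$ or $X'$
has $c_x\ne0$, because a boundary shared by two disjoint bundles is a left
end of one and a right end of the other.

Suppose $H=F_{u\pm}$. On $P$ and at its own cuts, $H$ takes values in $Y$.
By (i) and (iii), its values at the other points of $P'$ are linearly
independent modulo the span of $Y$. Those points therefore cannot be
boundaries. Since $H$ is injective, the common value $t_\pm$ of the two
bundles lies in $\Sigma$.

Suppose $H=F_u$. By (ii), its values on $P'\setminus W$ are linearly
independent modulo the span of $F_u(W)$. Hence both bundles have their
boundaries in $W$, and their common value $t_0$ lies in $\Sigma$.

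\emph{The middle bundles.} The values of any of the six bundles under $F_u$
and $F_{u\pm}$ differ by at most $K\varepsilon$. Absence of envy in the two
directions gives $t_\pm\ge t_0-K\varepsilon$ and
$t_0\ge t_\pm-K\varepsilon$. By the choice of $\varepsilon$, we have
$t_-=t_0=t_+$.

Let $X$ be a bundle of an agent with valuation $F_u$. Its boundaries lie in
$W$, so its value under $F_{u\pm}$ is $t_0\pm\gamma(X)$, where $\gamma(X)$
is the signed sum of $\gamma_x$ over its boundaries. Neither side envies
$X$, and both have own value $t_0$. Thus $\gamma(X)=0$. The $\gamma_x$ with
$x\in W\setminus P$ are linearly independent, so $X$ has no boundary
outside $P$.
\end{proof}

\subsection{The adversary}

The lemma must be given finite sets $A$ and $T$ before it chooses the
perturbation. A discrete protocol allows this, since finitely many of its
branches carry almost all the probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
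\emph{The profile.} Let $\ell=2R+1$, so that $n\ge2\cdot3^\ell$. Give each
agent a word in $\{-,0,+\}^\ell$, using every word at least twice. Start
with $P_0=\{0,1\}$ and the identity valuation for the empty word. For
$r=1,\dots,\ell$, we apply Lemma~\ref{lem:refine} to $P_{r-1}$ and the
valuations of the words of length $r-1$. This produces $P_r$ and valuations
for the words of length $r$. In step $r$, an agent answers according to the
first $r$ letters of her word. By part (a), her final valuation agrees with
all her earlier answers.

It remains to specify $A$ and $T$. We maintain a finite set of
\emph{retained branches}, which are sequences of outcomes of the protocol's
random choices. Whenever a retained branch makes a choice, keep finitely
many outcomes whose total conditional probability is at least
$1-\delta/(R+1)$. Simulate round $h$ on all retained branches together. In
step $2h-1$, let $A$ contain every point occurring in their queries, and
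let $T$ be empty. In step $2h$, let $T$ contain all their feasible prefix
targets, and let $A$ be empty. In step $\ell$, let $A$ contain the
boundaries of all allocations returned on retained branches within $R$
rounds, and let $T$ be empty.

The final profile is hungry and has piecewise-constant densities. On this
profile, the protocol stays on retained branches through its first $R+1$
random choices with probability at least $1-\delta$. Any allocation it then
returns within $R$ rounds has its boundaries in $P_\ell$.

\emph{Only the empty allocation is envy-free.} Fix an envy-free allocation
with boundaries in $P_\ell$, and select two agents for each word of length
$\ell$. We claim that, for each word $u$ of length $r$, the selected agents
with word $u0^{\ell-r}$ have boundaries in $P_r$. These agents have
valuation $F_u$. The claim holds for $r=\ell$. If it holds for $r$ and $u$
has length $r-1$, apply Lemma~\ref{lem:refine}(b) to the six selected
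agents with words $u\sigma0^{\ell-r}$. This proves it for $r-1$.

At $r=0$, two identical agents hold disjoint bundles of equal value with
boundaries in $\{0,1\}$. Both bundles are empty. These agents are hungry
and envy nobody, so every bundle is empty.
\end{proof}

\section{Deterministic division in logarithmically many rounds}
\label{sec:det}

We prove Theorem~\ref{thm:det} by a recursion that also keeps every bundle
close to an equal share in the eyes of all $n$ agents. This lets a group
divide its cake without upsetting a strict preference held by an outsider.
Every piece below has recorded boundaries.

A piece $X$ is an \emph{$\varepsilon$-share of $(U,k)$} if
$|v_a(X)-v_a(U)/k|\le\varepsilon$ for each of the $n$ agents $a$. An
\emph{$\varepsilon$-division} of $U$ among a group $G$ of $k$ agents is a
complete envy-free allocation of $U$ among $G$ whose bundles are
$\varepsilon$-shares of $(U,k)$. We construct a procedure that finds one
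within $r(k)$ steps for every group of at most $k$ agents, every nonempty
$U$ and every $\varepsilon>0$, where
\begin{equation}\label{eq:recurrence}
 r(1)=0,\qquad r(k)=6+r(\lfloor k/2\rfloor).
\end{equation}
A single agent takes all of $U$. From now on $|G|=k\ge2$, and the procedure
is available for smaller groups.

\subsection{Tiles and classes}

\begin{lemma}[Tiles]\label{lem:tiles}
For any integer $N\ge1$ and any $\beta>0$, two steps give, for every
$c\in G$, a partition of $U$ into $N$ \emph{tiles} that $c$ values equally
and that are $\beta$-shares of $(U,N)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:carve}(b) with $N$ equal fractions and
$\alpha=\beta/N$. Each carved piece is worth at most $v_c(U)/N$ to $c$, and
the leftover is worth at most $\beta$ to everyone. In the second step, each
$c$ cuts the leftover into parts that make up her $N$ shortfalls exactly.
\end{proof}

The points recorded so far partition $U$ into cells $E$. The \emph{type} of
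agent $i$ is the probability vector $(v_i(E)/v_i(U))_E$. A \emph{class} is
a maximal set of agents of $G$ with the same type. Different classes can be
kept apart by strict preferences.

\begin{lemma}[Separated classes]\label{lem:classes}
Given $\varepsilon>0$, one step yields a partition of $U$ into nonempty
pieces $U_C$, one for each class $C$, and a number $\varepsilon'>0$ with
the following property. If each member of each class $C$ receives an
$\varepsilon'$-share of $(U_C,|C|)$, then nobody envies a member of another
class, and all bundles are $\varepsilon$-shares of $(U,k)$.
\end{lemma}
\begin{proof}
Let $p_C$ be the type of $C$. Put $q_C=p_C/\|p_C\|_2$ and
$\bar q=k^{-1}\sum_C|C|q_C$. Fix $0<\gamma<\min\{\varepsilon,1/k\}$. The
\emph{ideal bundle} of a member of $C$ consists of the fraction
\[
 y_C(E)=\frac1k+\gamma\bigl(q_C(E)-\bar q(E)\bigr)
\]
of each cell $E$. These fractions are positive, and
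$\sum_C|C|y_C(E)=1$. The ideal value $\sum_Ey_C(E)v_a(E)$ differs from
$v_a(U)/k$ by at most $\gamma<\varepsilon$. An agent $i\in C$ prefers her
ideal bundle to that of another class $C'$ by
\[
 \gamma\,v_i(U)\,\langle p_C,\,q_C-q_{C'}\rangle>0 .
\]
The inequality is Cauchy--Schwarz, which is strict because distinct
probability vectors are not proportional.

These are finitely many strict inequalities with known slack. Carve every
cell in the proportions $|C|y_C(E)$, and give the leftover to any class. If
the carving error and $\varepsilon'$ are small enough, every
$\varepsilon'$-share of $(U_C,|C|)$ is so close to the ideal bundle that
all the inequalities remain true.
\end{proof}

\subsection{A large class}

Recursing on classes would be slow if one class kept almost all the agents.
The next lemma avoids this at the price of a small residue. A majority that
agrees on a set of tiles can take whole tiles and stop.

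\begin{lemma}[Halving with a residue]\label{lem:halve}
Given $\varepsilon>0$, within $3+r(\lfloor k/2\rfloor)$ steps we can find
an envy-free allocation of part of $U$ among $G$ whose bundles are
$\varepsilon$-shares of $(U,k)$. Its residue is known after the third step.
\end{lemma}
\begin{proof}
Call a sequence of $k$ tiles \emph{monotone} if each agent of $G$ has
constant, strictly increasing or strictly decreasing values along it.
Colour each pair of tiles by the outcomes of the $k$ agents' comparisons.
By Ramsey's theorem, there is $N_0=N_0(k)$ such that any $N_0$ tiles
contain a monotone sequence. Apply Lemma~\ref{lem:tiles} with
$N\ge2N_0/\varepsilon$ and $\beta=\varepsilon/(4N)$, and form the classes.

\emph{No majority class.} If every class has at most $k/2$ members, apply
Lemma~\ref{lem:classes}. Then find $\varepsilon'$-divisions of all the
pieces $U_C$ in parallel. There is no residue.

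\emph{A majority class.} Otherwise take the tiles of a member of the
majority class. Every member of that class values them equally. Remove
disjoint monotone sequences until fewer than $N_0$ tiles remain. We
allocate each sequence separately.

Fix a sequence. Let $I$ be the agents whose values increase along it and
$D$ those whose values decrease. Both sets have fewer than $k/2$ members.
Pool the last $|I|$ tiles for $I$ and the first $|D|$ tiles for $D$. Give
one of the middle tiles to each remaining agent. Such an agent values all
$k$ tiles equally.

The ideal bundle of a member of $I$ is $(1-\gamma)/|I|$ of her pool, and
similarly for $D$, where $\gamma>0$ is small. A member of $I$ values the
average tile of her pool strictly above every tile outside it. For small
$\gamma$, she therefore strictly prefers her ideal bundle to the middle
tiles and to the ideal bundle of $D$. The same holds with $I$ and $D$
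exchanged. Because $\gamma>0$, the holder of a middle tile strictly prefers
it to both ideal bundles.

In the third step, carve a fraction close to $1-\gamma$ from each nonempty
pool. Then find an $\varepsilon'$-division of the carved piece among the
pool's agents. Choose $\gamma$, the carving error and $\varepsilon'$ so
small that the strict preferences survive and all $k$ bundles are
$2\beta$-shares of $(U,N)$. The allocation from this sequence is then
envy-free among $G$. All the recursive calls run in parallel.

\emph{The combined allocation.} If there are $h$ sequences, then
$N-N_0<hk\le N$. Each combined bundle is worth $hv_a(U)/N$ to agent $a$, up
to an error of $2\beta h$. It thus differs from $v_a(U)/k$ by at most
$N_0/N+2\beta N\le\varepsilon$. The recursive divisions are complete, so
the residue consists of the unused tiles and the uncarved parts of the
pools. These are known after the third step.
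\end{proof}

\subsection{Recursive completion}

We first obtain a strict separation between two classes. One of them can
then absorb the small residue left by the other.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
To find an $\varepsilon$-division of $U$ among $G$, apply
Lemma~\ref{lem:tiles} with $N=k$ and $\beta=\varepsilon$. If there is only
one class, any member's tiles form an $\varepsilon$-division.

Otherwise apply Lemma~\ref{lem:classes}, obtaining the pieces $U_C$ and
$\varepsilon'$. Let $C^*$ be a largest class and $C'$ any other class.
Every class other than $C^*$ has at most $k/2$ members. Apply
Lemma~\ref{lem:halve} to $C^*$ and $U_{C^*}$ with accuracy
$\varepsilon'/(2k)$; if $C^*$ has one member, give her $U_{C^*}$ instead.
The residue $T$ is worth at most $\varepsilon'/2$ to every agent, and it is
known after six steps in all.

At that point, start an $(\varepsilon'/2)$-division of $U_{C'}\cup T$ among
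$C'$, and of $U_C$ among each remaining class $C$. These calls run
alongside those of Lemma~\ref{lem:halve}. Each member of each class $C$
receives an $\varepsilon'$-share of $(U_C,|C|)$. There is no envy between
classes by Lemma~\ref{lem:classes}, and none within them by construction.
All of $U$ is allocated.

This proves \eqref{eq:recurrence}, so $r(n)=6\lfloor\log_2n\rfloor$. Each
step is finite and takes two rounds. One further round supplies the total
values.
\end{proof}

\section{Nine rounds with uniform reals}\label{sec:real}

Both protocols of Theorem~\ref{thm:real} consist of independent
\emph{trials} of four steps. The first two steps are common. They produce a
numerical allocation in which part of the cake serves as money, and in
which each agent's margin over another is a large multiple of their
disagreement about that money. The last two steps pay the money with cake.
Throughout, we use
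\[
 \lambda=16n^4,\quad L=6n\lambda,\quad s=n^3L,\quad
 \eta=\frac1{8ns}=\frac1{768n^9},\quad M=\frac n\eta,\quad m=8n^5sM .
\]

\subsection{The value table and tame points}

In step one, every agent cuts the cake into $1/\eta$ intervals of equal
value to her. The common refinement has at most $M$ \emph{cells}, each
worth at most $\eta$ to everyone. These cells stay fixed for the trial.

In step two, we draw $m$ independent \emph{probes}. For each, choose a
uniform cell and a uniform agent, and let her cut the cell at a uniform
fraction of its value. The probe is the part of the cell to the left of the
cut. The cells and the probes are the \emph{candidates}.

For each ordered pair $(i,j)$ of distinct agents, in a fixed order, make
$nL$ \emph{selections}. A candidate is available while the cell containing
it has not been \emph{retired}. A selection chooses an available $F$
maximising $v_i(F)$, and then an available $G$ maximising
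$|v_i(F)v_j(G)-v_j(F)v_i(G)|$. It retires the cells containing $F$ and $G$.
Ties follow a fixed order on intervals. At most $2s$ cells are retired,
worth at most $2s\eta=1/(4n)$ to anyone, so candidates never run out.

As in~\cite{MS26}, the two choices control every combination
$\varphi=\alpha v_i-\beta v_j$ on every available $E$:
\begin{equation}\label{eq:representatives}
 |\varphi(E)|\le3\max\{|\varphi(F)|,|\varphi(G)|\}.
\end{equation}
Indeed, put $g(E)=v_j(E)-v_j(F)v_i(E)/v_i(F)$. Then
$\varphi(E)=\varphi(F)v_i(E)/v_i(F)-\beta g(E)$. The ratio lies in $[0,1]$,
and $|\beta g(E)|\le|\beta g(G)|\le|\varphi(F)|+|\varphi(G)|$.

Let $B$ be the union of the retired cells. The other cells form the
\emph{reserve} $R$. Put $w_i=v_i/v_i(R)$. Then $w_i(R)=1$, every cell has
$w_i$-value at most $2\eta$, and $w_i(B)\le1/(2n)$.

The \emph{witness} of a selection for $(i,j)$ is whichever of $F,G$ has the
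larger value of $|w_i-w_j|$. Different selections have disjoint witnesses.
Let $b_{ij}$ be three times the least value of $|w_i-w_j|$ on the $nL$
witnesses for $(i,j)$. Let $d_{ij}$ be the shortest-path distance between
agents when the edge $\{i,j\}$ has length $\min\{b_{ij},b_{ji}\}$. This is
a pseudometric, and $d_{ij}\le b_{ij}\le6\eta$ for $i\ne j$.

The \emph{discrepancy} $\disc(V)$ of a piece $V$ is the least $K\ge0$ such
that
\[
 |w_i(V)-w_j(V)|\le Kd_{ij}\qquad\text{for all }i,j,
\]
or infinity if there is none. It is subadditive under disjoint unions and
under removal of a subpiece, and $\disc(R)=0$. By
\eqref{eq:representatives} and the triangle inequality, a candidate that is
available at every selection has discrepancy at most one. This applies to
every reserve cell.

A point of a reserve cell is \emph{tame} if the part of the cell to its
left has discrepancy at most one. The protocol can check this for any
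recorded point.

\begin{lemma}[Most points are tame]\label{lem:tame}
Given the first two steps, let $\beta_{Ec}$ be the probability that a point
of the reserve cell $E$, uniform in agent $c$'s value, is not tame. Then
$\E\sum_{E,c}\beta_{Ec}\le2sMn/(m+1)$.
\end{lemma}
\begin{proof}
Draw one more probe and repeat the selections with it included. The $m+1$
probes are exchangeable and almost surely distinct, and at most $2s$ of
them are chosen. The new probe is therefore chosen with probability at most
$2s/(m+1)$. If it is not chosen, all selections are unchanged. If it also
lies in a reserve cell, it is available throughout, so its right end is
tame. Finally, a probe uses each pair $(E,c)$ with probability at least
$1/(Mn)$.
\end{proof}

\subsection{Numerical credits}

We use a standard consequence of linear programming duality;
see~\cite{HS19}. If a permutation $\pi$ maximises $\sum_aV_{a,\pi(a)}$ for
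a real square matrix $V$, there are \emph{credits} $p_h$ with
$V_{a,\pi(a)}+p_{\pi(a)}\ge V_{ah}+p_h$ for all $a,h$.

\begin{lemma}[Credits with margins]\label{lem:credits}
Without further queries, we can find a partition $Y_1,\dots,Y_n$ of $B$ and
numbers $t_j\ge1/(2n)$ with $\sum_jt_j=1$ such that
\begin{equation}\label{eq:credits}
 w_i(Y_i)+t_i\ge w_i(Y_j)+t_j+\lambda d_{ij}\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\begin{proof}
\emph{One pair.} Fix $(i,j)$ with $b=b_{ij}>0$, and divide its witnesses
into $n$ lists of length $L$. For a list $E_1,\dots,E_L$ and a threshold
$\theta\in\{0,\dots,L\}$, form the union of the $E_r$ with $r\le\theta$ and
$(w_i-w_j)(E_r)>0$, and the $E_r$ with $r>\theta$ and $(w_i-w_j)(E_r)<0$.
Raising $\theta$ by one raises the value of $w_i-w_j$ on this union by at
least $b/3$. Independent uniform thresholds for the $n$ lists give pieces
$Z_1,\dots,Z_n$. Put $V_{ah}=w_a(Z_h)$.

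Let $O_{ah}$ be the largest total value of an assignment that gives $Z_h$
to $a$. The difference $O_{ih}-O_{jh}$ equals $(w_i-w_j)(Z_h)$ plus terms
that do not depend on the $h$th threshold. At most $6\lambda$ values of
that threshold put it in $(-\lambda b,\lambda b)$. Since
$6n\lambda/(L+1)<1$, some thresholds give $|O_{ih}-O_{jh}|\ge\lambda b$ for
all $h$. Fix such thresholds.

Take an optimal assignment $\pi$, and let $h=\pi(j)$. Every assignment
giving $Z_h$ to $i$ loses at least $\lambda b$. Hence $\pi$ remains optimal
when $V_{ih}$ is raised by $\lambda b$. The credits for this modified
matrix remove all envy in the true matrix, and they give $i$ a margin of at
least $\lambda b$ over $j$.

\emph{All pairs.} Do this for every pair with $b_{ij}>0$. Treat the unused
part of $B$ as one bundle accompanied by $n-1$ empty ones, and take an
optimal assignment with credits for these too. Unite each agent's bundles
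and add her credits. All margins are nonnegative and they add, which gives
\eqref{eq:credits}. Shift the credits by a constant so that they sum to
one. By \eqref{eq:credits}, any two differ by at most
$\max_iw_i(B)\le1/(2n)$, so each is at least $1/(2n)$.
\end{proof}

\subsection{Payments with reserve cake}

Every payment is made by the following \emph{split} of a union of cells.

\begin{lemma}[Splitting reserve cells]\label{lem:split}
Let $W$ be a union of reserve cells, $c$ an agent, and $f_1,\dots,f_q\ge0$
fractions summing to one, with $q\le n$. One step partitions $W$ into
pieces $V_h=W_h\cup V_h'$ with $w_c(V_h)=f_hw_c(W)$ and the following
properties.
\begin{enumerate}[label=(\alph*)]
\item $W_h$ is a union of cells, and $\disc(W_h)\le\disc(W)+n^2$.
\item $w_i(V_h')\le2\eta n^2$ for every $i$. If all cut points are tame,
then $\disc(V_h')\le3n^2$.
\item There are at most $n^3$ cut points. Given the past, each is uniform
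in $c$'s value of its cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the plan of Lemma~\ref{lem:carve}(a), and let $W_h$ consist of the
cells with $x_{Eh}=1$. Its values are $f_h$ times those of $W$, minus
fractions of the values of at most $n^2$ split cells. This proves (a).

Join the ends of each split cell $E$ to form a circle, measured in $c$'s
value. From a fresh uniform start, cut consecutive arcs with shares
$x_{E1},\dots,x_{Eq}$. Let $V_h'$ be the union of the arcs with index $h$.
Each cut point is uniform on its circle. An arc is the difference of two
left parts of its cell, or the complement of such a difference. With tame
ends, its discrepancy is therefore at most three.
\end{proof}

There is also a \emph{rounded split}, which needs no new queries. Suppose
$J$ points have been recorded on each circle, equally spaced in $c$'s
value. Round the cumulative shares down to multiples of $1/J$, and start at
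a uniformly chosen one of these points. Properties (a) and (b) are
unchanged. Each of the at most $n^3$ cut points is now uniform among the
$J$ points, and $w_c(V_h)$ misses its target by at most $2\eta n^2/J$.

A trial fails as soon as a split uses a point that is not tame. In the next
two subsections we assume that this does not happen. Agent $j$ will receive
$X_j=Y_j\cup P_j$, where $P_j\subseteq R$ is her payment. If
$w_j(P_j)=t_j+e_j$ for all $j$, then \eqref{eq:credits} gives
\begin{equation}\label{eq:envy}
 w_i(X_i)-w_i(X_j)\ge\bigl(\lambda-\disc(P_j)\bigr)d_{ij}-|e_i-e_j| .
\end{equation}
We call $e_j$ the \emph{surplus} of agent $j$.

\subsection{Polynomially many queries with a residue}\label{sec:partial}

Here we make all surpluses equal by trimming. Write $D=\max_{i,j}d_{ij}$,
so that $D\le6\eta$.

In step three, agent~$1$ splits $R$ with the fractions $t_j$, giving pieces
$V_j=W_j\cup V_j'$. We have $\disc(W_j)\le n^2$ and $\disc(V_j)\le4n^2$.
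Since $w_1(V_j)=t_j$, the numbers $g_j=w_j(V_j)-t_j$ satisfy
$|g_j|\le4n^2D$. Let $e=\min_jg_j$.

In step four, every agent $j$ splits $W_j$ in two, removing a piece $T_j$
with $w_j(T_j)=g_j-e\le8n^2D$. There is enough to remove, because
\[
 w_j(W_j)-(g_j-e)\ge t_j+e-2\eta n^2\ge\frac1{2n}-26\eta n^2>0 .
\]
Put $P_j=V_j\setminus T_j$. Then $\disc(T_j)\le5n^2$ and
$\disc(P_j)\le9n^2$, and every surplus equals $e$. By \eqref{eq:envy},
agent $i$'s margin over $j$ is at least $(\lambda-9n^2)d_{ij}\ge0$. The
allocation is envy-free.

The residue $T=\bigcup_jT_j$ satisfies
\[
 v_i(T)\le w_i(T)\le n(8n^2+5n^2)D=13n^3D\le n^{-6}.
\]
If $D=0$, the allocation is complete and hence proportional. Otherwise, by
the triangle inequality, each $i$ has some $j\ne i$ with $d_{ij}\ge D/2$.
Since $\lambda-9n^2\ge26n^3$, her margin over this agent is at least
$w_i(T)$. Adding all her margins gives
$nv_i(X_i)\ge\sum_jv_i(X_j)+v_i(T)=1$, so the allocation is again
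proportional.

\subsection{Complete allocation}\label{sec:complete}

With no residue to take the trimmings, we instead make the surpluses differ
by only a small multiple of $d_{ij}$. The payments are passed down a tree.
We record enough points in advance that this can be done without waiting
for answers.

\emph{The tree.} Group the agents into classes at distance zero from one
another. Members of a class $C$ agree on every piece of finite discrepancy;
write $w_C$ for the valuation of a fixed representative. Root a minimum
spanning tree of the classes under $d$. Every edge on the tree path between
the classes of $i$ and $j$ has length at most $d_{ij}$. Let $C^+$ be the
set of agents in the subtree of $C$, and write $t(S)=\sum_{j\in S}t_j$.

\emph{Step three.} If there is one class, skip this step and let it keep
$R$, with $e_C=\rho=0$. Otherwise choose $J$ so that $\rho=2\eta n^2/J$ is
at most the least positive $d_{ij}$. For every reserve cell and every
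agent, record $J$ equally spaced points on the corresponding circle, with
a uniformly random shift.

Now process the tree from the root, without queries. A class $C$ receives a
piece $V_C=W_C\cup V_C'$ for its whole subtree. The root receives $W_C=R$
and $V_C'=\emptyset$. Put
\[
 e_C=\frac{w_C(V_C)-t(C^+)}{|C^+|},
\]
which is zero at the root. The representative makes a rounded split of
$W_C$. The part for each child $H$ has target value $t(H^+)+|H^+|e_C$ and
becomes $V_H$. The class keeps the remaining part together with $V_C'$.
Its kept piece is worth $t(C)+|C|e_C$ under $w_C$, up to an error of
$\rho$.

\emph{Step four.} In each class, give the parts of the kept piece that came
from split cells to one member. The representative then makes an exact
split of the whole cells in the kept piece, so that all members have the
same surplus. This surplus is within $\rho$ of $e_C$. All classes act
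simultaneously, and the payments $P_j$ partition $R$.

\emph{Errors.} A class has depth $h\le n-1$. Lemma~\ref{lem:split} gives
$\disc(W_C)\le hn^2$ and $\disc(V_C)\le(h+3)n^2\le2n^3$. A payment consists
of whole cells with discrepancy at most $(h+2)n^2$ and of arcs from at most
three splits. Hence
\[
 \disc(P_j)\le(h+11)n^2\le6n^3 .
\]
For a child $H$ of $C$, the value $w_C(V_H)$ is within $\rho$ of its
target, and $w_H(V_H)$ is within $2n^3d_{CH}$ of $w_C(V_H)$. Thus
$|e_H-e_C|\le3n^3d_{CH}$. Summing along the tree path, the final surpluses
of agents in different classes satisfy
\[
 |e_i-e_j|\le3n^3(n-1)d_{ij}+2\rho\le3n^4d_{ij}.
\]
Within a class they are equal. By \eqref{eq:envy}, every margin is at least
$(\lambda-6n^3-3n^4)d_{ij}\ge0$. The allocation is complete and envy-free.

\emph{Feasibility.} The bound on $e_C$ uses only the splits above $C$, so
it is available when $C$ is processed. It shows that every $e_C$ and every
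final surplus has absolute value at most $18n^4\eta<1/(4n)$. Each agent
therefore accounts for more than $1/(4n)$ of every target that includes
her. The arcs that a class must keep are worth at most
$4\eta n^2<1/(4n)$. All the fractions requested above are consequently
positive.

\subsection{Success probability and cost}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Either trial makes at most $2n$ splits, with at most $2n^4$ cut points in
total. Given the past, a cut point of an exact split fails to be tame with
probability at most $\sum_{E,c}\beta_{Ec}$.

For rounded splits, let $\beta'_{Ec}$ be the fraction of the $J$ points for
$(E,c)$ that are not tame. Given the past, including the shifts, a cut
point fails with probability at most $\sum_{E,c}\beta'_{Ec}$. The number
$J$ is determined by the first two steps and the shifts are uniform, so
$\beta'_{Ec}$ has conditional expectation $\beta_{Ec}$. By
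Lemma~\ref{lem:tame} and a union bound, a trial fails with probability at
most
\[
 2n^4\cdot\frac{2sMn}{m+1}<\frac12 .
\]

Run $\lceil\log_2(1/\delta)\rceil$ independent trials in parallel, and
return the allocation of one that does not fail. Tameness is checked from
recorded values, so Sections~\ref{sec:partial} and~\ref{sec:complete} show
that every returned allocation has the required properties. The total
values and the four steps take nine rounds. A trial for part (a) records at
most $M+m+2n^4=O(n^{23})$ points, at a cost of at most $n+1$ queries each.
A trial for part (b) records at most $MnJ$ further points.
\end{proof}

\section{Further questions}

Theorem~\ref{thm:det} matches the lower bound by letting the number of
queries depend on the valuations. Can a deterministic protocol with
polynomially many queries find a nearly complete envy-free allocation in
$O(\log n)$ rounds? Can one find even a nonempty envy-free allocation that
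quickly? We have also not tried to optimise the nine rounds of
Theorem~\ref{thm:real}, and we do not know the least constant that uniform
real draws allow.

\section*{AI methodology}
This paper and its proofs were produced by an AI system. They have not been
refereed or checked with a proof assistant.

\end{document}
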